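\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,titlesec}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection}{0.5em}{}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{\large\textbf{How many matched pairs must be permuted together? Smoothness thresholds for randomization inference with an unknown propensity score}}
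\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization tests after matching usually permute treatment independently across pairs, while match-adaptive inference permutes groups of pairs together. We ask how large such groups must be when the matching algorithm can be chosen freely but the propensity score is unknown. We assume no unobserved confounding, $d$ continuous covariates with a density bounded above and below, and a propensity score of H\"older smoothness $s$ bounded away from $0$ and below $1/2$. A procedure must re-randomize a positive fraction of the sample and be asymptotically valid, under the sharp null, uniformly over all test statistics. For independent pairs the smoothness threshold is $\max(d/2,d^2/4)$. Above it, a new algorithm matches all but a vanishing fraction of the treated units and justifies the classical uniform test. Below it, for every matching algorithm, some $p$-value tends to zero along a sequence of null distributions. For groups of two pairs and $d\ge4$ the threshold is $d^2/6$. For groups of $q$ pairs we find it up to universal constant factors, and show that it is of order $d$ only when $q$ is exponential in $d$.
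{\it Keywords:} matching, permutation test, propensity score, Type I error, minimax lower bound.
\end{abstract}

\section{Introduction}

In a paired randomized trial, a separate coin decides which member of each pair is treated. Tossing these coins again gives a valid test of no effect for any statistic the investigator chooses, with no model for the outcomes. Matched observational studies are routinely analyzed in the same way \citep{rosenbaum2002}, in the hope of inheriting this guarantee.

Two things stand in the way. Paired units have slightly different propensity scores, and the pairs were selected after treatment was observed. \citet{pimentelyu2024} correct for both after optimal matching on a univariate score. Their match-adaptive test ties neighboring pairs into groups and permutes different groups independently. It controls Type I error for every statistic when the true propensity score is available. In practice the score is unknown, and a basic question remains. Could a better matching algorithm, perhaps with a better estimate of the score, restore the model of one independent coin per pair? If not, how many pairs have to be tied together?

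We answer these questions for $d$ continuous covariates and a propensity score of H\"older smoothness $s$, under the density and overlap conditions of \S\ref{sec:setup}. We require validity for all statistics, and we require that a positive fraction of the sample be re-randomized. Let $s_q(d)$ be the infimum of the smoothness levels at which this can be done with independent groups of at most $q$ pairs. We prove that
\[
s_1(d)=\max\{d/2,\;d^2/4\},\qquad s_2(d)=d^2/6\quad(d\ge4),\qquad \lim_{q\to\infty}s_q(d)=d/2 .
\]
With ten covariates, independent pairs need about $25$ derivatives, whereas large groups need about $5$. The passage from one extreme to the other is slow. For fixed $q$ and large $d$ the threshold is still above $d^2/8$, and it is of order $d$ only when $q$ is exponential in $d$. The lower bounds allow any matching algorithm, any estimate of the score and any permutation probabilities. So, when $d\ge3$, dependence across pairs is more than a side effect of optimal matching: there is a range of smoothness in which valid inference is possible with it and impossible without it.

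\section{Background and literature review}

\subsection{Reference distributions after matching.}
\citet{savje2022} and \citet{guo2023} show that optimal matching can leave enough bias to invalidate standard inference. \citet{jin2026} proves that the paired difference-in-means test is valid after optimal quadratic matching when $d\le3$ and the outcome regression is smooth, and shows that it can fail when $d=4$. These results concern particular algorithms and statistics.

A second line of work seeks the conditional distribution of treatment itself. \citet{pimentelhuang2024} weight permutations by estimated propensity odds. Adapting \citet{berrett2020}, they bound the excess Type I error by a total variation distance. They obtain asymptotic validity when the pairs are regarded as fixed and a logistic score is fitted on a much larger external sample. \citet{pashley2021} point out that the pairs are not fixed, and \citet{pimentelyu2024} account for this $Z$-dependence. We keep the goal of this second line of work, but optimize over all algorithms, using a single sample and a nonparametric score.

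\subsection{Limits imposed by unknown nuisance functions.}
Some restriction on the null model is necessary \citep{shah2020}. \citet{kim2022} bound the error of local permutation tests under smoothness, and \citet{barber2022} construct approximately exchangeable copies of the data in parametric models. The value $d/2$ is familiar from semiparametric estimation \citep{robins2009}. In experiments, where assignment probabilities are known, \citet{cytrynbaum2026} shows that no pairing reduces excess variance faster than $N^{-2/d}$, while global balancing can exploit higher smoothness. The same gap between paired units drives our result for $q=1$. We know of no earlier threshold of order $d^2$ for matched designs, and no earlier account of how the threshold depends on group size.

\subsection{Sources of the techniques.}
Our lower bound compares Bayes predictions from real and permuted treatments. It is similar in spirit to the lower bounds for sample amplification of \citet{axelrod2024}. Lemma \ref{lem:tensor} is a negative-moment version of a result of \citet{anari2018}, who build on \citet{bhaskara2014}, and its proof follows their elimination argument. The pigeonhole step in Lemma \ref{lem:pack} is the classical one for the Prouhet--Tarry--Escott problem \citep[\S21.9]{hardy1979}. The thinning step of Algorithm 1 is rejection sampling, which \citet{keith2023} use in the opposite direction to turn trials into observational data.

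\section{Formal framework and role of dependence between pairs}

\subsection{Setup.}\label{sec:setup}
We draw $N$ independent copies of $(X,Z,Y(0),Y(1))$, with $X\in[0,1]^d$ and $Z\in\{0,1\}$, and observe $Y=Y(Z)$. Write $\cF=(\bX,\bY(0),\bY(1))$. Let $\lambda(x)=\PP(Z=1\mid X=x)$ and $\theta=\log\{\lambda/(1-\lambda)\}$. For $s>0$ put $\ell=\lceil s\rceil-1$. The norm $\|g\|_s$ is the maximum of the sup norms of the derivatives of $g$ of order at most $\ell$ and the $(s-\ell)$-H\"older constants of those of order $\ell$.

Fix $L\ge2$. The class $\cP_s$ consists of the distributions for which
\begin{enumerate}
\item $Y(1)=Y(0)$, and $Z$ is independent of the potential outcomes given $X$;
\item $X$ has a density with values in $[1/L,L]$;
\item $\|\theta\|_s\le L$ and $\theta\le-1/L$.
\end{enumerate}
The last inequality keeps $\lambda$ below $1/2$, so that controls are plentiful everywhere. The outcome distribution is otherwise unrestricted.

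A \emph{procedure} is a possibly randomized rule that maps $(\bX,\bZ)$ to a reference distribution $F$ on $\{0,1\}^N$. It may use $s$ and $L$, but not the true propensity score. A statistic $T(\bz)=T(\bz,\bX,\bY)$ then gives the $p$-value $p=F\{\bz:T(\bz)\ge T(\bZ)\}$.

\begin{definition}
A procedure is \emph{valid} on $\cP_s$ if the supremum of $P(p\le\alpha)-\alpha$ over $P\in\cP_s$, all statistics $T$ and all $\alpha\in(0,1)$ tends to zero as $N\to\infty$.
\end{definition}

This is an asymptotic form of the guarantee in Proposition 3 of \citet{pimentelyu2024}. As in that paper, $\cM$ denotes the matched pairs and $\cU$ the unmatched units with their treatments. The uniform distribution on within-pair permutations is $F_0$.

A point mass at $\bZ$ is valid and useless, so we must ask for some randomization. Consider a partition of the units into blocks that are independent under $F$. Add up $\Var_F(z_i)$ over the units in blocks of size at most $2q$, and let $V_q(F)$ be the largest total over all such partitions. For example, $K$ uniformly permuted pairs give $V_1(F_0)=K/2$.

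\begin{definition}
A procedure has \emph{order $q$} on $\cP_s$ if $\inf_{P\in\cP_s}P\{V_q(F)\ge\kappa N\}\to1$ for some $\kappa>0$. The \emph{threshold} $s_q(d)$ is the infimum of those $s$ for which some procedure of order $q$ is valid on $\cP_s$.
\end{definition}

The blocks may be chosen from the data, the distributions within them are arbitrary, and larger blocks may also be present. Limits in $N$ hold $d,q,s,L$ fixed. Unless stated otherwise, $c$ and $C$ are positive constants that do not depend on $N$ or $P$.

\subsection{Permuting pairs together: a small example.}
Place units A, B, C, D at $x=\delta,2\delta,3\delta,4\delta$, with A and D treated and with pairs A--B and C--D. Let $\theta(x)=b_0+b_1x+b_2x^2$. Relative to the observed assignment, the log-probabilities of the three permutations are as follows.
\begin{center}
\begin{tabular}{c|ccc}
\hline
Pairs permuted & A--B & C--D & both\\
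Log ratio & $b_1\delta+3b_2\delta^2$ & $-b_1\delta-7b_2\delta^2$ & $-4b_2\delta^2$\\
\hline
\end{tabular}
\end{center}
To permute either pair alone we need the slope $b_1$. To permute both together we do not.

A rough calculation shows what the slope costs. It is best estimated on cells of side $h\approx N^{-1/(2s+d)}$, each containing $n\approx h^{-2s}$ units. Paired units are about $n^{-1/d}$ cell widths apart. An error of one standard error in the slope therefore contributes about $n^{-2/d}$ per cell to the Kullback--Leibler divergence of the reference distribution. The total over $h^{-d}$ cells is $h^{(4s-d^2)/d}$, which vanishes when $s>d^2/4$. The work lies in showing that no use of the observed treatments avoids this cost, and in finding how much cancellation $q$ pairs can achieve.

\section{Smoothness thresholds for randomization inference}

Let $k_q$ be the least integer $k\ge1$ with $\binom{d+k}{k}\ge q$.

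\begin{theorem}\label{thm:main}
In the setting of \S\ref{sec:setup}, the following hold for every $L\ge2$.
\begin{enumerate}
\item[(a)] $s_1(d)=\max\{d/2,d^2/4\}$ for all $d\ge1$.
\item[(b)] $s_2(d)=d^2/6$ for all $d\ge4$.
\item[(c)] For all $d\ge4$ and $q\ge1$,
\[
\frac{q}{8q-4}\,d\,(d+1-4q)\;\le\; s_q(d)\;\le\;\frac{q}{8q-4}\,d^2 .
\]
\item[(d)] Fix $k\ge2$. If $d\to\infty$ with $q/d^{k-2}\to\infty$ and $q/d^{k-1}\to0$, then $s_q(d)=\{1+o(1)\}\,d^2/(4k)$.
\item[(e)] There is a universal constant $c_0>0$ such that, for all $d$ and $q$,
\[
c_0\,(d+d^2/k_q)\le s_q(d)\le 2\,(d+d^2/k_q).
\]
Moreover $s_q(d)\ge d/2$, and $s_q(d)\to d/2$ as $q\to\infty$ with $d$ fixed.
\end{enumerate}
\end{theorem}

By (e), $s_q(d)=O(d)$ as $d\to\infty$ exactly when $k_q$ is at least of order $d$, that is, when $\log q$ is at least of order $d$. We reach the theorem in three stages: a design for single pairs, a design for groups of pairs, and a lower bound for all procedures. Proofs are in Appendix \ref{app:proofs}.

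\subsection{Single pairs: thinning and random matching.}\label{sec:pairs}
Both designs start in the same way. Set aside the first $\lceil N/\log N\rceil$ units as a \emph{pilot}; they stay unmatched. Divide $[0,1]^d$ into \emph{cells} of side $h=1/\lceil N^{1/(2s+d)}\rceil$ and put $n=Nh^d$. A point $x$ in a cell $I$ with lower corner $x_I$ has \emph{local coordinate} $u=(x-x_I)/h$. From the pilot, compute the cellwise polynomial estimate $\hat\theta$ of Lemma \ref{lem:pilot}. Finally, divide each cell into \emph{subcubes} of side $r$ in local coordinates.

\medskip\noindent\textbf{Algorithm 1}
\begin{enumerate}
\item Take $r=1/\lceil(n/\log^2N)^{1/d}\rceil$.
\item Retain each non-pilot control independently with probability $\min[1,\exp\{\hat\theta(X_i)+1/(2L)\}]$.
\item In each subcube, choose uniformly at random a matching of maximum size between the non-pilot treated units and the retained controls.
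\item Use the reference distribution $F_0$.
\end{enumerate}

Step 2 makes the propensity score nearly constant among the units available for matching. Step 3 is equally likely to select a given match under all of its within-pair permutations.

\begin{proposition}\label{prop:pairs}
Let $s>\max\{d/2,d^2/4\}$. Algorithm 1 forms pairs at distance at most $C(\log^2N/N)^{1/d}$. Uniformly over $\cP_s$, it matches every non-pilot treated unit with probability tending to one, and
\[
\EE\,\TV\{\PP(\bZ\in\cdot\mid\cM,\cU,\cF),F_0\}\to0 .
\]
In particular it is valid and has order $1$.
\end{proposition}

\subsection{Several pairs: groups that cancel moments.}
Fix an integer $k\ge1$. A \emph{balanced group} is a set of $2j$ units in one subcube, $1\le j\le q$, with signs $\sigma_i=\pm1$ summing to zero, such that
\begin{equation}\label{eq:bal}
\Big|\sum_i\sigma_i(u_i-u_0)^\omega\Big|\le r^k\qquad\text{for all multi-indices with }1\le|\omega|<k .
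\end{equation}
Here $u_0$ is the lower corner of the subcube. Define
\begin{equation}\label{eq:beta}
H_k=\sum_{1\le|\omega|<k}(k-|\omega|)=\binom{d+k}{k-1}-k,\qquad \beta=1+\frac{H_k}{dq}.
\end{equation}
When $k=2$ we also allow the smaller value $\beta=2q/(2q-1)$.

\medskip\noindent\textbf{Algorithm 2}
\begin{enumerate}
\item Take $r=1/\lceil(n/\log N)^{1/(\beta d)}\rceil$.
\item Using covariates only, form disjoint balanced groups of non-pilot units as in Lemma \ref{lem:pack}. In each group, pair the positive units with the negative units in any fixed way.
\item Keep a group if exactly its positive units, or exactly its negative units, are treated. Leave all other units unmatched.
\item Under $F$, choose between these two assignments independently across kept groups, with log-odds $\sum_i\sigma_i\hat\theta(X_i)$ in favor of treating the positive units.
\end{enumerate}

The pairs of a kept group are permuted all together or not at all, like the connected components of \citet{pimentelyu2024}.

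\begin{proposition}\label{prop:groups}
If $s>\max\{\beta d^2/(4k),\,\sqrt\beta\,d/2\}$, then Algorithm 2 is valid on $\cP_s$ and has order $q$.
\end{proposition}

\subsection{Arbitrary procedures: limits to cancellation.}
The next definition measures how nearly two small sets of random points can share their moments.

\begin{definition}\label{def:sep}
A number $\gamma>0$ is a \emph{separation exponent} for $(d,q)$ if there is a finite vector $v$ of distinct monomials on $\mathbb R^d$, including the constant $1$, with the following property. For $1\le j\le q$ and independent uniform points $u_1,\dots,u_{2j}$ of $[0,1]^d$,
\begin{equation}\label{eq:sep}
\PP\Big(\Big\|\sum_{i=1}^j\{v(u_i)-v(u_{j+i})\}\Big\|_\infty\le\eta\Big)=o\big(\eta^{d(2j-1)/\gamma}\big)\qquad(\eta\to0).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:sep}
Each of the following conditions makes $\gamma$ a separation exponent for $(d,q)$:
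\begin{enumerate}
\item[(i)] $\gamma>2q-1$;
\item[(ii)] $q=2$ and $\gamma>3/2$;
\item[(iii)] $\gamma>d(2q-1)/(2q\nu)$, where $k\ge2$ and $\rho\ge1$ are integers with $\rho^{k-1}\ge2q$ and $\nu=\lfloor d/k\rfloor-\rho+1\ge1$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $\gamma$ be a separation exponent for $(d,q)$, let $s<\max\{d/2,d^2/(4\gamma)\}$, and let $\kappa>0$. There are statistics $T_N$ with the following property. For every procedure with $\inf_{P\in\cP_s}P\{V_q(F)\ge\kappa N\}\to1$, there are distributions $P_N\in\cP_s$ under which the $p$-value based on $T_N$ tends to zero in probability. If $s<d^2/(4\gamma)$, the outcomes can be taken binary, with a regression function $\mu$ satisfying $\|\mu\|_s\le1$.
\end{proposition}

The statistic is chosen before the procedure and does not use the match. It predicts the outcomes from a propensity score fitted to $\bz$, and reports minus the residual sum of squares. Independent permutations in small blocks erase some of the information that $\bZ$ carries about the score. The observed treatments therefore predict better than almost all of their permutations.

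For the classical analysis, Proposition \ref{prop:pairs} thus has a strong converse.

\begin{corollary}\label{cor:tv}
Let $s<\max\{d/2,d^2/4\}$ and $\kappa>0$. Consider any matching algorithm based on $(\bX,\bZ)$ that forms at least $\kappa N$ pairs with probability tending to one, uniformly over $\cP_s$. Then
\[
\sup_{P\in\cP_s}\EE\,\TV\{\PP(\bZ\in\cdot\mid\cM,\cU,\cF),F_0\}\to1 .
\]
\end{corollary}

\section{Practical considerations}

\subsection{Which analyses are covered.}
Proposition \ref{prop:lower} does not ask how the blocks were formed. Provided a positive fraction of the sample is re-randomized, it applies with $q=1$ to uniform and covariate-adaptive inference after optimal, caliper or balance-constrained pair matching. Match-adaptive inference with an estimated score permutes its meta-components independently. It is covered whenever the meta-components with at most $q$ pairs carry total variance at least $\kappa N$ with probability tending to one, uniformly over $\cP_s$.

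Large strata do not help if treatment is permuted uniformly within them. A uniform permutation can be generated by permuting once, pairing the units of each stratum at random, and then swapping each pair with probability $1/2$. Conditioning on the first two steps gives a procedure of order $1$, provided they produce at least $\kappa N$ discordant pairs with uniformly high probability. The expected $p$-value is linear in $F$, so the conclusion of Proposition \ref{prop:lower} with $q=1$ carries over.

\subsection{What the thresholds do not say.}
Our criterion is validity for every statistic, uniformly over the model. The statistics in Proposition \ref{prop:lower} are built to expose the failure, and the distributions $P_N$ change with $N$. A particular statistic can be valid under weaker conditions, as in \citet{jin2026}. Both algorithms use the value of $s$. Algorithm 2 is meant to establish attainability: the fraction of groups it keeps is positive but can be exponentially small in $q$.

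\section{Discussion}

Matching is meant to let an observational study be analyzed as a paired trial. In the model studied here, with a positive fraction of the sample matched, this can be done for all statistics when $s>\max(d/2,d^2/4)$ and cannot be done when $s$ is smaller. Permuting pairs together lowers the requirement, but with groups of fixed size it remains quadratic in the number of covariates.

Several questions are open. We have not settled the case $s=s_q(d)$. For fixed $d$ we have in general only bounds on $s_q(d)$ when $q\ge3$, and on $s_2(3)$. The exact values appear to depend on the geometry of approximate Prouhet--Tarry--Escott configurations. It would also be useful to have group designs that keep nearly all treated units and adapt to $s$.

\appendix
\section{Proofs of main results}\label{app:proofs}

``With high probability'' means with probability tending to one, uniformly over the distributions under consideration. We write $|\cdot|$ for the Euclidean norm.

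\subsection{Supporting lemmas.}
The first lemma is standard \citep{berrett2020}, and the second is the Kolmogorov--Rogozin inequality.

\begin{lemma}\label{lem:tv}
(i) If $F$ is a function of a random element $\mathcal D$, then under the sharp null every statistic satisfies
\[
\PP(p\le\alpha)\le\alpha+\EE\,\TV\{\PP(\bZ\in\cdot\mid\mathcal D,\cF),F\}.
\]
(ii) Two products of Bernoulli distributions, with vectors of log-odds $x$ and $y$, are within total variation distance $|x-y|/4$.
\end{lemma}
\begin{proof}
Given $(\mathcal D,\cF)$, the set of assignments with $p$-value at most $\alpha$ is fixed and has $F$-probability at most $\alpha$. This gives (i). The second derivative of $\log(1+e^t)$ is at most $1/4$, so the Kullback--Leibler divergence in (ii) is at most $|x-y|^2/8$. Now apply Pinsker's inequality.
\end{proof}

\begin{lemma}[\citealp{rogozin1961}]\label{lem:kr}
Let $\cQ(\xi;t)=\sup_x\PP(x\le\xi\le x+t)$. There is a universal constant $C$ such that, for finitely many independent real variables $\xi_i$ and $0<\eta\le t$,
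\[
\cQ\Big(\sum_i\xi_i;t\Big)\le\frac{Ct}{\eta}\Big[\sum_i\{1-\cQ(\xi_i;\eta)\}\Big]^{-1/2}.
\]
\end{lemma}

The next two lemmas use the notation of \S\ref{sec:pairs}, where $n\asymp h^{-2s}$ is of the order of a positive power of $N$. For a function $g$ and a cell $I$, write $g_I(u)=g(x_I+hu)$.

\begin{lemma}\label{lem:pilot}
There is an estimate $\hat\theta$, computed from the pilot and polynomial on each cell, such that with high probability
\begin{equation}\label{eq:pilot}
\max_I\|(\theta-\hat\theta)_I\|_s\le Ch^s\log N .
\end{equation}
\end{lemma}
\begin{proof}
On $\cP_s$ we have $\|\lambda\|_s\le C$ and $c\le\lambda\le1/2$. Let $\lambda_I^*$ and $\theta_I^*$ be the Taylor polynomials of degree $\ell$ of $\lambda_I$ and $\theta_I$ at $u=0$. Then $\sup|\lambda_I-\lambda_I^*|\le Ch^s$ and $\|\theta_I-\theta_I^*\|_s\le Ch^s$.

In each cell, regress the pilot treatments on the monomials $u^\omega$, $|\omega|\le\ell$, by least squares. Put $n_0=n/\log N$. By Bernstein's inequality and a union bound, with high probability every cell has at most $Cn_0$ pilot units and a Gram matrix with eigenvalues at least $cn_0$. By Hoeffding's inequality, with high probability all the sums $\sum_i u_i^\omega\{Z_i-\lambda(X_i)\}$ over the pilot units of a cell are at most $C(n_0\log N)^{1/2}$ in absolute value. The fitted coefficients then differ from those of $\lambda_I^*$ by at most $C\{h^s+(\log N/n_0)^{1/2}\}\le Ch^s\log N$.

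Let $\hat\theta_I$ be the Taylor polynomial of degree $\ell$ at $0$ of the logit of the fitted polynomial. (Set $\hat\theta_I=0$ if this is undefined.) This operation maps $\lambda_I^*$ to $\theta_I^*$. It is Lipschitz in the coefficients on bounded sets where the constant term lies in $[c/2,3/4]$. This proves \eqref{eq:pilot}.
\end{proof}

\begin{lemma}\label{lem:pack}
With $\beta$ and $r$ as in Algorithm 2, there is a rule based on covariates alone that, with high probability, finds at least $cN$ disjoint balanced groups of non-pilot units.
\end{lemma}
\begin{proof}
There are $(N/n)r^{-d}$ subcubes, and $r^{-\beta d}\asymp n/\log N$.

First let $\beta$ be as in \eqref{eq:beta}. To a set of $q$ units in a subcube, attach the moments $\sum_i(u_i-u_0)^\omega\in[0,qr^{|\omega|}]$ for $1\le|\omega|<k$. These vectors lie in a union of at most $Cr^{-H_k}$ boxes of side $r^k$. While more than $C'r^{-H_k/q}$ unused units remain in the subcube, two distinct sets of $q$ unused units fall in the same box. Deleting their intersection leaves a balanced group. Repeat until this is no longer possible. At most $C'(N/n)r^{-d-H_k/q}=O(N/\log N)$ non-pilot units are left over, so there are at least $cN$ groups.

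Now let $k=2$ and $\beta=2q/(2q-1)$. Put $g=\lceil r^{-d/(2q-1)}\rceil$, so that $g\to\infty$, $N/g\to\infty$ and $g^{2q-1}r^d\asymp1$. Split the non-pilot units of each subcube, in order of their indices, into batches of size $g$. At most $(N/n)r^{-d}g=O(N/\log N)$ are left over. Condition on the subcube of every unit. The rescaled points $y_i=(u_i-u_0)/r$ are then independent, and within a batch they have a common density on $[0,1]^d$ bounded by $L^2$.

A \emph{candidate} is an unordered pair of disjoint $q$-subsets of a batch, with signs $+1$ on one and $-1$ on the other. For a constant $\varepsilon\in(0,1)$, call it \emph{good} if $\|\sum_i\sigma_iy_i\|_\infty\le\varepsilon r$. This implies \eqref{eq:bal}. The sums over the two subsets are independent and identically distributed on $[0,q]^d$, which is a union of at most $C(\varepsilon r)^{-d}$ boxes of side $\varepsilon r$. By Cauchy--Schwarz, a candidate is good with probability at least $c(\varepsilon r)^d$.

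Two different candidates have linearly independent sign vectors, so some $2\times2$ minor of these vectors is a nonzero integer. Integrating over the two corresponding points shows that both are good with probability at most $C(\varepsilon r)^{2d}$. A batch has at least $cg^{2q}$ candidates and at most $Cg^{4q-1}$ intersecting pairs of candidates. Select the good candidates that intersect no other good candidate. Their expected number in a batch is at least
\[
c\varepsilon^dg^{2q}r^d-C\varepsilon^{2d}g^{4q-1}r^{2d},
\]
which is at least $c'g$ for a small enough fixed $\varepsilon$. These counts lie in $[0,g]$ and are independent across the batches, whose number is of order $N/g$. Hoeffding's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $m\ge\rho\ge1$ and $t\ge0$ be integers, let $\nu=m-\rho+1$, and let $0<\zeta<\nu$. If $y_1,\dots,y_t$ are independent and uniform on $[0,1]^m$, then
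\[
\sup_S\EE\,\dist(y_1\otimes\dots\otimes y_t,S)^{-\zeta}<\infty ,
\]
where $S$ ranges over the subspaces of $(\mathbb R^m)^{\otimes t}$ of dimension less than $\rho^t$.
\end{lemma}
\begin{proof}
We use induction on $t$. For $t=0$ the tensor is the scalar $1$ and $S=\{0\}$. For $t\ge1$, write the tensor as $x\otimes y$, with $x\in\mathbb R^m$ and $y\in E=(\mathbb R^m)^{\otimes(t-1)}$. View an element of $\mathbb R^m\otimes E$ as $m$ slices, each in $E$. Constants below do not depend on $S$.

We claim that there are distinct indices $i_1,\dots,i_\nu$ and subspaces $E_1,\dots,E_\nu\subseteq E$, each of codimension less than $\rho^{t-1}$, with the following property. Every unit vector of $E_l$ is slice $i_l$ of some $w\in S^\perp$ that has $|w|\le C$ and vanishes on slices $i_1,\dots,i_{l-1}$.

Suppose $i_1,\dots,i_{l-1}$ have been chosen. The elements of $S^\perp$ that vanish on those slices form a subspace $W$ of the remaining $m-l+1\ge\rho$ slices. Its codimension $b$ there is less than $\rho^t$. Write $W$ as the kernel of a matrix with $b$ independent rows. Choose $b$ columns with the largest absolute determinant, and call the corresponding coordinates pivots. By Cramer's rule, the other coordinates are free on $W$, and each pivot is a linear combination of them with coefficients in $[-1,1]$. Some remaining slice $i_l$ contains at most $b/\rho<\rho^{t-1}$ pivots. Take the elements of $W$ whose free coordinates outside this slice are zero, and let $E_l$ be the set of their slices $i_l$. Its codimension is the number of pivots in that slice, and the norm bound follows from the bound on the coefficients. This proves the claim.

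Condition on $y$, and let $D_l=\dist(y,E_l^\perp)$, which is positive almost surely by induction. Apply the claim to the normalized projection of $y$ on $E_l$. This gives $w_l\in S^\perp$ with $|w_l|\le C$ and
\[
\langle w_l,x\otimes y\rangle=D_l\,x_{i_l}+\text{a function of }(x_i:i\notin\{i_1,\dots,i_l\}).
\]
If $\dist(x\otimes y,S)\le\delta$, all $\nu$ of these inner products are at most $C\delta$ in absolute value. Choose $\zeta'\in(\zeta,\nu)$ and integrate over $x_{i_1},\dots,x_{i_\nu}$ in this order:
\[
\PP\{\dist(x\otimes y,S)\le\delta\mid y\}\le\prod_{l=1}^\nu\min(1,C\delta/D_l)\le\prod_{l=1}^\nu(C\delta/D_l)^{\zeta'/\nu}\le C'\delta^{\zeta'}\sum_{l=1}^\nu D_l^{-\zeta'}.
\]
The last step is the arithmetic--geometric mean inequality. By induction $\EE D_l^{-\zeta'}\le C$. Hence $\PP\{\dist(x\otimes y,S)\le\delta\}\le C\delta^{\zeta'}$ for all $\delta>0$, which bounds the moment of order $-\zeta$.
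\end{proof}

\subsection{Proof of Proposition \ref{prop:pairs}.}
Paired units share a subcube, whose diameter is $\sqrt d\,hr\le C(\log^2N/N)^{1/d}$.

Condition on a pilot satisfying \eqref{eq:pilot}, and put $f=\theta-\hat\theta$. For large $N$ we have $\sup|f|\le1/(4L)$. Then $\hat\theta+1/(2L)<0$, and the minimum with $1$ in step 2 has no effect. A non-pilot unit at $x$ is treated with probability $\lambda(x)$. It is a retained control with probability
\[
\{1-\lambda(x)\}e^{\hat\theta(x)+1/(2L)}=\lambda(x)e^{1/(2L)-f(x)}\ge e^{1/(4L)}\lambda(x).
\]
The expected number of non-pilot treated units in each subcube is at least $c\log^2N$. By Chernoff's bound and a union bound, with high probability the retained controls outnumber these units in every subcube. All non-pilot treated units are then matched. With high probability there are at least $cN$ of them, so the procedure has order $1$.

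Now condition also on $\cF$ and on the set $\mathcal R$ of non-pilot units that are treated or retained. The treatments in $\mathcal R$ are independent, with log-odds $f(X_i)-1/(2L)$. The probability that step 3 selects a given maximum matching depends only on the numbers of treated units and retained controls in each subcube. Within-pair permutations do not change these numbers. Therefore, given also $(\cM,\cU)$, the pairs are independent, and the log-odds that $i$ is the treated member of the pair $\{i,j\}$ are $f(X_i)-f(X_j)$. By \eqref{eq:pilot},
\[
|f(X_i)-f(X_j)|\le Ch^sr^{\min(s,1)}\log N .
\]
We have $\sqrt N h^s\asymp h^{-d/2}$ and $r\asymp h^{2s/d}(\log N)^{2/d}$. By Lemma \ref{lem:tv}(ii), the conditional distribution of $\bZ$ is within
\[
C\,h^{\,2s\min(s,1)/d-d/2}(\log N)^C
\]
of $F_0$ in total variation. This tends to zero because $s\min(s,1)>d^2/4$.

The pilot data are determined by $(\cU,\cF)$, and $F_0$ is a function of $(\cM,\cU)$. By convexity of total variation, removing the conditioning on $\mathcal R$ cannot increase the expected distance. The event \eqref{eq:pilot} has high probability, so the stated convergence holds. Validity follows from Lemma \ref{lem:tv}(i). \qed

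\subsection{Proof of Proposition \ref{prop:groups}.}
Condition on $\cF$ and the pilot treatments, and suppose that \eqref{eq:pilot} and the conclusion of Lemma \ref{lem:pack} hold. The groups are now fixed. Each is kept independently, with probability bounded below by a positive constant, so with high probability at least $cN$ are kept. The log-odds in step 4 are bounded, so each kept group contributes at least a positive constant to $V_q(F)$. The procedure therefore has order $q$.

Condition also on which groups are kept and on all treatments outside them. The kept groups are then independent, with true log-odds $\sum_i\sigma_i\theta(X_i)$. Put $f=\theta-\hat\theta$. For a group in cell $I$, expand $f_I$ about $u_0$ to degree $\min(\lceil s\rceil,k)-1$. The constant term cancels because $\sum_i\sigma_i=0$. By \eqref{eq:bal}, the other terms contribute at most $C\|f_I\|_sr^k$. The remainder contributes at most $C\|f_I\|_sr^{\min(s,k)}$. Hence
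\[
\Big|\sum_i\sigma_if(X_i)\Big|\le Ch^sr^{\min(s,k)}\log N .
\]
Here $r\asymp h^{2s/(\beta d)}(\log N)^{1/(\beta d)}$. By Lemma \ref{lem:tv}(ii), the conditional distribution of $\bZ$ is within
\[
C\,h^{\,2s\min(s,k)/(\beta d)-d/2}(\log N)^C
\]
of $F$. The hypothesis says that $s\min(s,k)>\beta d^2/4$, so this tends to zero. Apply Lemma \ref{lem:tv}(i), taking $\mathcal D$ to be everything on which we have conditioned. \qed

\subsection{Proof of Proposition \ref{prop:sep}.}
(i) Take $v(u)=(1,u)$. Integrating over $u_1$ shows that the probability in \eqref{eq:sep} is $O(\eta^d)$. This suffices because $(2j-1)/\gamma<1$.

(ii) Let $v$ contain all monomials of degree at most two. The case $j=1$ follows as in (i). For $j=2$, make the invertible linear change of variables
\[
w=u_1+u_2,\quad w'=u_3+u_4,\quad x=(u_1-u_2)-(u_3-u_4),\quad y=(u_1-u_2)+(u_3-u_4).
\]
The event in \eqref{eq:sep} requires $|w-w'|\le C\eta$. Moreover
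\[
u_1u_1^\top+u_2u_2^\top-u_3u_3^\top-u_4u_4^\top=\tfrac12(ww^\top-w'w'^\top)+\tfrac14(xy^\top+yx^\top).
\]
The squared Frobenius norm of $xy^\top+yx^\top$ is at least $2|x|^2|y|^2$, so the event also requires $|x||y|\le C\eta$. Within a bounded set, the pairs $(x,y)$ satisfying this inequality have volume $O\{\eta^d\log(1/\eta)\}$. The probability is therefore $O\{\eta^{2d}\log(1/\eta)\}$, which is $o(\eta^{3d/\gamma})$ when $\gamma>3/2$.

(iii) Let $m=\lfloor d/k\rfloor$, and choose $k$ disjoint sets of $m$ coordinates, giving subvectors $u^{(1)},\dots,u^{(k)}$ of $u$. Put $w(u)=u^{(1)}\otimes\dots\otimes u^{(k-1)}$. Let $v$ consist of $1$ and the entries of $w(u)\otimes u^{(k)}$. Let $W$ be the matrix with columns $w(u_1),\dots,w(u_{2j})$, and set
\[
D=\det(W^\top W)^{1/2}=\prod_{i=1}^{2j}\dist\big(w(u_i),\operatorname{span}\{w(u_1),\dots,w(u_{i-1})\}\big).
\]
Each span has dimension less than $2q\le\rho^{k-1}$. Applying Lemma \ref{lem:tensor} conditionally to the factors, from the last to the first, gives $\EE D^{-\zeta}<\infty$ for every $0<\zeta<\nu$.

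For $l=1,\dots,m$, let $y_l\in\mathbb R^{2j}$ have entries $\sigma_iu_{il}^{(k)}$, where $\sigma_i=1$ for $i\le j$ and $\sigma_i=-1$ otherwise. These vectors are independent of each other and of $W$, and have densities bounded by one. The event in \eqref{eq:sep} requires $|Wy_l|\le C\eta$ for each $l$. This confines $y_l$ to an ellipsoid of volume $C\eta^{2j}/D$. Since $\zeta<\nu\le m$, the probability is at most
\[
\EE\min(1,C\eta^{2j}/D)^m\le C\eta^{2j\zeta}\,\EE D^{-\zeta}=O(\eta^{2j\zeta}).
\]
By the hypothesis on $\gamma$, we can choose $\zeta<\nu$ with $2j\zeta>d(2j-1)/\gamma$ for all $j\le q$. \qed

\subsection{Proof of Proposition \ref{prop:lower}.}
We place a prior on a finite subset of $\cP_s$ and show that the expected $p$-value tends to zero under the resulting mixture.

\medskip\noindent\emph{Step 1: scales.}
If $s<d^2/(4\gamma)$, which we call Case 1, take $h=1/\lceil N^{1/(2s+d)}\rceil$. Otherwise $s<d/2$, which we call Case 2, and we take $h=1/\lceil N^{(1-\delta)/d}\rceil$ for a small fixed $\delta>0$. In both cases, divide $[0,1]^d$ into cells of side $h$ and put
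\[
n=Nh^d,\qquad a=h^s/\log N,\qquad \eta=n^{-\gamma/d}.
\]
For large $N$,
\begin{equation}\label{eq:scales}
n\ge N^c,\qquad a^2n\le1/\log^2N,\qquad Na^2\eta^2\ge N^c .
\end{equation}
To check the last inequality, note that $Nh^{2s}\eta^2\asymp h^{4s\gamma/d-d}$ in Case 1. In Case 2 it is of order $N^{1-2s(1-\delta)/d-2\gamma\delta/d}$, and the exponent is positive for small $\delta$. In Case 1 we also have $a^2n\ge c/\log^2N$.

\medskip\noindent\emph{Step 2: the prior and the statistic.}
We may assume $\kappa\le1$. Let $\varepsilon=\kappa/(4q)$. Let $\varphi:[0,1]^d\to[0,1]$ be smooth, zero near the boundary, and equal to one on an inner cube of volume $1-\varepsilon$. Let $v$ be the vector from Definition \ref{def:sep}, of length $J$, and put $\psi=\varphi v$. Independently for each cell $I$, draw $\tau_I$ uniformly from $\{0,e_1,\dots,e_J\}$, where the $e_j$ are the coordinate vectors of $\mathbb R^J$. For $x\in I$ with local coordinate $u$, set
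\[
\theta(x)=-1+a\langle\tau_I,\psi(u)\rangle,\qquad \mu(x)=\tfrac12+a\langle\tau_I,\psi(u)\rangle .
\]
Let $X$ be uniform. In Case 1, let $Y(0)=Y(1)$ be Bernoulli with mean $\mu(X)$, independent of $Z$ given $X$. In Case 2, let $Y(0)=Y(1)=\mu(X)$. The perturbation has $\|\cdot\|_s$-norm at most $Cah^{-s}\to0$. So for large $N$ all these distributions lie in $\cP_s$, and $\|\mu\|_s\le1$.

Given $\bX$ and $\bZ=\bz$, the $\tau_I$ are independent. Let $\pi_I(\cdot\mid\bz)$ be the posterior of $\tau_I$. Its mean $\bar\tau_I(\bz)$ is the vector of probabilities $\pi_I(e_j\mid\bz)$. For a unit $i$ in cell $I$, put $\hat\mu_i(\bz)=\frac12+a\langle\bar\tau_I(\bz),\psi(u_i)\rangle$, and define
\[
T_N(\bz)=-|\bY-\hat\mu(\bz)|^2 .
\]
Let $\bZ'$ be a draw from $F$. Then $\EE p=\PP\{T_N(\bZ')\ge T_N(\bZ)\}$.

\medskip\noindent\emph{Step 3: three events of high probability.}
(G1) Every cell has at most $2n$ units, and each matrix $G_I=\sum_{i\in I}\psi(u_i)\psi(u_i)^\top$ has eigenvalues in $[cn,Cn]$. This follows from Bernstein's inequality and a union bound, because $\int\psi\psi^\top$ is positive definite.

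(G2) All posterior probabilities $\pi_I(\cdot\mid\bZ)$ are at least $c$. Indeed, on (G1) the log-likelihood ratio of $e_j$ against $0$ in cell $I$ is
\[
a\sum_{i\in I}\psi_j(u_i)\{Z_i-\lambda(X_i)\}+O(a^2n),
\]
where $\lambda$ is the true score. By Hoeffding's inequality and \eqref{eq:scales}, the first term exceeds $1$ in absolute value with probability at most $2\exp(-\log^2N)$. A union bound over $I$ and $j$ gives (G2).

Call a set of $2j\le2q$ units in one cell a \emph{collision} if it can be split into two halves whose sums of $v(u_i)$ differ by at most $\eta$ in sup norm. Call a unit \emph{exceptional} if it belongs to a collision or if its local coordinate is outside the inner cube. By \eqref{eq:sep} and the choice of $\eta$, the expected number of collisions is at most
\[
h^{-d}\sum_{j\le q}n^{2j}\,o\big(n^{-(2j-1)}\big)=o(N).
\]
So with high probability we also have (G3): at most $2\varepsilon N$ units are exceptional.

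\medskip\noindent\emph{Step 4: permutation moves the posterior.}
Fix $(\bX,\bZ,F)$ satisfying (G1)--(G3) and $V_q(F)\ge\kappa N$, and take a partition that attains $V_q(F)$. In this step only $\bZ'$ is random. Call a block \emph{regular} if it has at most $2q$ units, none of them exceptional. The other blocks of size at most $2q$ carry total variance at most $2\varepsilon N\cdot2q/4=\kappa N/4$.

Let $w_I$ be the sum of $\Var_F(z_i)$ over the units of cell $I$ that lie in regular blocks. Then $\sum_Iw_I\ge3\kappa N/4$ and $w_I\le n/2$. Call $I$ \emph{active} if $w_I\ge\kappa n/4$. The inactive cells contribute at most $\kappa N/4$ to the sum, so at least $\kappa h^{-d}$ cells are active.

Fix an active cell $I$, and write
\[
\Delta_I=\sum_{i\in I}(Z_i'-Z_i)\psi(u_i),\qquad \xi_B=\sum_{i\in B\cap I}Z_i'\psi(u_i).
\]
Up to a constant, $\Delta_I$ is the sum of the independent vectors $\xi_B$ over all blocks $B$.

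For a regular block $B$ we have $\psi=v$ at all its units. Two different treatment patterns on $B\cap I$ give values of $\xi_B$ that are more than $\eta$ apart in sup norm. If the patterns have different numbers of treated units, this follows from the constant coordinate of $v$. Otherwise it follows because $B$ contains no collision.

Two independent draws from $F$ differ at unit $i$ with probability $2\Var_F(z_i)$. They therefore differ on $B\cap I$ with probability at least $q^{-1}\sum_{i\in B\cap I}\Var_F(z_i)$. On the other hand, their values of the coordinate $\xi_{Bj}$ are more than $\eta$ apart with probability at most $1-\cQ(\xi_{Bj};\eta)^2\le2\{1-\cQ(\xi_{Bj};\eta)\}$. Summing over regular blocks gives
\[
\sum_{j=1}^J\sum_B\{1-\cQ(\xi_{Bj};\eta)\}\ge\frac{w_I}{2q}.
\]
So the inner sum is at least $cn$ for some $j$. Put $t=\eta\sqrt n/\log N$, which exceeds $\eta$ for large $N$. Lemma \ref{lem:kr}, applied to that coordinate, gives
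\[
\PP(\|\Delta_I\|_\infty\le t)\le C/\log N .
\]
By Markov's inequality, with probability at least $1-C/\log N$, at least half of the active cells have $\|\Delta_I\|_\infty>t$. This does not need independence between cells, so blocks may span several cells.

By Bayes' rule,
\[
\log\frac{\pi_I(e_j\mid\bZ')}{\pi_I(0\mid\bZ')}-\log\frac{\pi_I(e_j\mid\bZ)}{\pi_I(0\mid\bZ)}=a\Delta_{Ij}.
\]
By (G2), these log-odds are Lipschitz functions of the posterior mean on a ball of fixed radius about $\bar\tau_I(\bZ)$. Hence
\[
|\bar\tau_I(\bZ')-\bar\tau_I(\bZ)|\ge c\min(1,a\|\Delta_I\|_\infty).
\]
Also $at\le1$ by \eqref{eq:scales}. With probability at least $1-C/\log N$, we conclude that
\begin{equation}\label{eq:move}
\Lambda:=\sum_I|\bar\tau_I(\bZ')-\bar\tau_I(\bZ)|^2\ge c\,h^{-d}a^2t^2=c\,\frac{Na^2\eta^2}{\log^2N}\ge N^{c'} .
\end{equation}

\medskip\noindent\emph{Step 5: the statistic detects the move.}
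Put $D=\hat\mu(\bZ)-\hat\mu(\bZ')$. Then
\[
T_N(\bZ)-T_N(\bZ')=|D|^2+2\langle\bY-\hat\mu(\bZ),D\rangle ,
\]
and $|D|^2\ge ca^2n\Lambda$ on (G1).

The procedure sees only $(\bX,\bZ)$ and its own randomness. So the distribution of $(\tau,\bY)$ given $(\bX,\bZ,F,\bZ')$ is the same as its distribution given $(\bX,\bZ)$. Under this distribution $\bY$ has mean $\hat\mu(\bZ)$. The covariance matrix of the vector $(\mu(X_i))_i$ is block diagonal over cells, with operator norm at most $a^2\max_I\|G_I\|\le Ca^2n$. Outcome noise adds at most $\varsigma^2$ to this norm, where $\varsigma^2=1/4$ in Case 1 and $\varsigma^2=0$ in Case 2. Chebyshev's inequality gives
\[
\PP\{T_N(\bZ')\ge T_N(\bZ)\mid\bX,\bZ,F,\bZ'\}\le\frac{4(Ca^2n+\varsigma^2)}{|D|^2}\le\frac{C\log^2N}{\Lambda}.
\]
In Case 1, the last step uses $a^2n\ge c/\log^2N$.

The events (G1)--(G3), $V_q(F)\ge\kappa N$ and \eqref{eq:move} hold together with probability tending to one under the mixture. Hence $\EE p\to0$ under the mixture. For each $N$, choose as $P_N$ a member of the finite family whose expected $p$-value is at most the average. \qed

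\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:tv}.}
Propositions \ref{prop:sep} and \ref{prop:lower} give
\begin{equation}\label{eq:lb}
s_q(d)\ge\frac d2,\qquad s_1(d)\ge\frac{d^2}4,\qquad s_2(d)\ge\frac{d^2}6,\qquad s_q(d)\ge\frac{q\,d\,\nu}{4q-2}\ge\frac{d\,\nu}4 ,
\end{equation}
the last for any $\nu$ allowed in Proposition \ref{prop:sep}(iii). Part (a) follows from \eqref{eq:lb} and Proposition \ref{prop:pairs}.

For (b) and (c), apply Proposition \ref{prop:groups} with $k=2$ and $\beta=2q/(2q-1)$. When $d\ge4$, the larger of its two terms is $\beta d^2/8=qd^2/(8q-4)$. For $q=2$ this equals $d^2/6$, which proves (b). The lower bound in (c) is trivial unless $d+1>4q$. In that case take $k=2$ and $\rho=2q$ in \eqref{eq:lb}, so that $\nu\ge(d+1-4q)/2>0$.

In (d) we have $H_k=O(d^{k-1})$, so $\beta\to1$ in \eqref{eq:beta}. Proposition \ref{prop:groups} gives the upper bound. For the lower bound take $\rho=\lceil(2q)^{1/(k-1)}\rceil=o(d)$, so that $\nu=\{1+o(1)\}d/k$.

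For the upper bound in (e), let $k=\min(k_q,d)$. Then $\binom{d+k-1}{k-1}\le q$, and
\[
H_k\le\frac{d+k}{d+1}\binom{d+k-1}{k-1}\le2q .
\]
Thus $\beta\le3$, and Proposition \ref{prop:groups} gives $s_q(d)\le3d^2/(4k)+d\le2(d+d^2/k_q)$.

For the lower bound in (e), put $t=d/k_q$. If $t$ is at most a universal constant $t_0\ge1$, the bound $s_q(d)\ge d/2$ suffices. Otherwise $q\le\binom{d+k_q}{k_q}\le(2et)^{k_q}$. Take $k=2k_q+1$ and $\rho=\lceil\sqrt{4et}\rceil$, so that $\rho^{k-1}\ge2q$. If $t_0$ is large enough, then $\nu\ge t/3-1-\sqrt{4et}\ge t/6\ge1$. So \eqref{eq:lb} gives $s_q(d)\ge d^2/(24k_q)$, which suffices because $t\ge1$. Finally, take $k=d$ in Proposition \ref{prop:groups} and let $q\to\infty$. Then $\beta\to1$ and the upper bound tends to $d/2$.

For Corollary \ref{cor:tv}, the procedure that uses $F_0$ has order $1$. Proposition \ref{prop:lower}, with $\gamma$ slightly above $1$, gives $P_N(p\le\alpha)\to1$ for every $\alpha>0$. By Lemma \ref{lem:tv}(i), the expected total variation distance under $P_N$ has limit inferior at least $1-\alpha$. Let $\alpha\to0$. \qed

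\end{document}
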